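# When Gradient Learners Fall into Groupthink: An Exact Criterion for Finite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A solitary learner who uses the softmax gradient (REINFORCE) rule finds the best arm of a bandit, whatever her constant learning rate and baseline. We determine when this remains true of learners who also apply the rule to their neighbors' trials. Suppose that payoffs are bounded, that the arms have means $\mu_1>\dots>\mu_K$, and that each arm sometimes pays more than the baseline $b$. Then copies of the rule find the best arm in every finite connected network if and only if neither

$$b>\mu_{K-1}\qquad\text{nor}\qquad \frac{2\mu_1+\mu_3+\dots+\mu_K}{K}<b<\mu_2 .$$

In the second range there are networks in which, with positive probability, everyone converges to the second-best arm while observing infinitely many trials of the best. When $b\le\mu_K$, each learner's plays of an inferior arm are almost surely asymptotic to $\log t$ times a Katz–Bonacich centrality. Replacing the baseline by the neighborhood's current average payoff gives a rule that learns nothing alone but succeeds in every finite connected group of two or more.

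**Keywords:** Bandit Problems · Networks · Policy Gradient · Groupthink · Centrality

## 1 Introduction

A doctor choosing among treatments of unknown efficacy faces a multi-armed bandit problem. So does a firm choosing among technologies, or a program trained by trial and reward. Such learners usually see some of their peers' trials as well as their own. Economists have long studied this situation (Bala and Goyal, 1998), and it now arises for language models that train on one another's attempts (Amico et al., 2025).

Mayo-Wilson, Zollman, and Danks (2010) showed that a method which finds the best action in isolation can fail when several connected learners use it. Their examples put the size of the neighborhood into the exponent of the experimentation rate, so that a learner with company stops exploring too soon. One might suspect that ordinary methods, with no such schedule, are safe. For upper-confidence methods, for instance, a network can be wasteful, but regret remains logarithmic (Kolla, Jagannathan, and Gopalan, 2016). Mayo-Wilson et al. left open the behavior of the reinforcement learning methods used in machine learning.

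One of the most basic of these is the gradient bandit rule, the one-step form of REINFORCE (Williams, 1992; Sutton and Barto, 2018). It has no experimentation schedule. Mei et al. (2024) proved that, with bounded payoffs of either sign and distinct means, an isolated gradient learner converges to the best action for every constant learning rate. The closest work on learning from another's data is that of Arnal et al. (2025). They analyze the expected update of one learner whose data come from a fixed policy, or from a succession of frozen copies of herself, and they find that high baselines cause premature convergence. In a network, however, the data come from other stochastic learners, each of whom is responding to the rest.

When does the gradient rule remain reliable in a group? We give an exact answer for finite connected networks, bounded payoffs, distinct means, and a common constant baseline that every action can exceed. The rule can fail in two ranges of baselines and in no others. In one range the group can polarize. In the other it can unanimously adopt an inferior action, against evidence that every member keeps receiving. Neither range depends on the learning rate or the initial weights.

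Section 2 describes the model and the methods. Section 3 states the theorems and explains the mechanisms behind them, and Section 4 discusses their scope. The proofs follow the references.

## 2 The model of learning

We use the finite case of the model of Mayo-Wilson et al. Learners occupy the vertices of a finite connected undirected graph $G$. The *neighborhood* $N(g)$ consists of $g$ and the learners adjacent to her, and $d_g=|N(g)|$.

There are $K\ge2$ actions. A *state of the world* assigns each action a bounded payoff distribution. Throughout, we fix a state in which the means are distinct, and we number the actions so that

$$\mu_1>\mu_2>\dots>\mu_K .$$

The learners do not know this order. At each stage $t=0,1,\dots$, learner $g$ draws an action $a_g(t)$ from a distribution $\pi_g(t)$ and receives a payoff $o_g(t)$ from that action's distribution. Given the past, these draws are independent across learners. She then sees the actions and payoffs in $N(g)$. A *method* determines $\pi_g(t)$ from what she has seen.

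**Example 1:** Three treatments cure a disease with probabilities $.65$, $.6$, and $.1$. A cure pays 1 and a failure pays 0.

### 2.1 Two Types of Strategies

Both types keep a weight vector $\theta_g(t)\in\mathbb R^K$ and play $a$ with probability

$$\pi_g(a,t)=\frac{\exp\theta_g(a,t)}{\sum_{a'}\exp\theta_g(a',t)} .$$

Without loss of generality the initial weights sum to zero. Both updates preserve this sum. Write $e_a$ for the $a$th unit vector.

**Gradient methods:** A gradient method is given by initial weights, a learning rate $\eta_g>0$, and a *baseline* $b\in\mathbb R$. It updates by

$$\theta_g(t+1)=\theta_g(t)+\eta_g\sum_{h\in N(g)}\bigl(o_h(t)-b\bigr)\bigl(e_{a_h(t)}-\pi_g(t)\bigr).\tag{1}$$

A payoff above the baseline moves weight toward the action that produced it, and a payoff below the baseline moves weight away. Like the Roth–Erev learners of Mayo-Wilson et al., a gradient learner treats a neighbor's trial as she treats her own. In isolation, (1) is the usual gradient bandit rule. In Example 1, scoring cures as $+1$ and failures as $-1$ amounts to taking $b=1/2$.

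**Comparative methods:** A comparative method uses (1) with $b$ replaced by the average payoff in $N(g)$ at the current stage. This is a network version of the group baselines of Kool, van Hoof, and Welling (2019) and Shao et al. (2024).

## 3 Individual versus Group Consistency

Our first two definitions adapt those of Mayo-Wilson et al. to a fixed state. For a learning problem with many states, the criteria below are applied state by state. A learner *converges* if her probability of playing action 1 at stage $t$ tends to one.

**Definition 1.** A method is *isolation consistent* (IC) if a lone learner using it converges. It is *universally consistent* (UC) if its user converges in every network, whatever methods the others use.

**Definition 2.** A method is *group isolation consistent* (GIC) if every learner converges in every finite connected network in which all use that method.

Our positive results establish more than convergence.

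**Definition 3.** A network *succeeds* if, almost surely, $\pi_g(1,t)\to1$ for every $g$ and the number of suboptimal plays before stage $t$ is $O(\log t)$.

We begin with the two extremes of communication. For one learner, the convergence in the next theorem is the result of Mei et al. (2024), and the complete network is its batched version. We record it for contrast.

**Theorem 1.** For every baseline, a complete network of learners using the same gradient method succeeds. In particular, every gradient method is IC.

Between these extremes the baseline matters. Put

$$\mu^\dagger=\frac{2\mu_1+\mu_3+\dots+\mu_K}{K},$$

which is the average of the means with $\mu_2$ replaced by a second copy of $\mu_1$. Consider the conditions

$$\text{(P)}\quad b>\mu_{K-1},\qquad\qquad\text{(G)}\quad \mu^\dagger<b<\mu_2 .$$

Our main result is the following.

**Theorem 2.** Suppose that each action pays more than $b$ with positive probability. A gradient method with baseline $b$, any learning rate, and any initial weights is GIC if and only if neither (P) nor (G) holds.

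For $K\neq3$ the criterion reads $b\le\min\{\mu_{K-1},\mu^\dagger\}$. For $K=3$ the single value $b=\mu_2$ is safe as well. Theorem 2 combines three stronger statements. The first allows the learners to differ.

**Theorem 3.** If neither (P) nor (G) holds, then every finite connected network of gradient learners with baseline $b$ succeeds, whatever their individual learning rates and initial weights.

Condition (P) says that two actions disappoint on average. Two camps can then form, each growing more confident as it watches the other fail.

**Theorem 4** (Polarization). Suppose that (P) holds and that actions $K-1$ and $K$ each pay more than $b$ with positive probability. For every gradient method with baseline $b$, there is a complete bipartite network of its users in which, with positive probability, one side plays $K-1$ and the other plays $K$ at every stage $t\ge1$.

The failure under (G) involves neither lasting disagreement nor a shortage of evidence.

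**Theorem 5** (Groupthink). Suppose that (G) holds. For every gradient method with baseline $b$, there is a complete bipartite network of its users in which, with positive probability,

1. $\pi_g(2,t)\to1$ for every learner $g$, and
2. every learner observes infinitely many trials of every action.

If one side's initial preference for action 2 is increased without bound, this probability tends to one.

To see how this happens, call the two sides the experimenters and the audience. Each experimenter sees a large audience playing action 2 with satisfactory results. This outweighs her own occasional trials, so she too comes to favor 2, and she tries all the alternatives rarely and about equally often.

The audience sees these trials. A trial of $a$ moves weight from 2 to $a$ in proportion to $\mu_a-b$, on average. One trial of each alternative therefore changes the lead of action 2 over action 1 in proportion to

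$$-(\mu_1-b)-\sum_{a\ne2}(\mu_a-b)=K(b-\mu^\dagger).$$

When this is positive, the failures of the bad alternatives help action 2 more than the successes of the best one hurt it. With enough experimenters the audience may never waver, and its steadiness keeps the experimenters in line.

**Example 1, continued:** Here $\mu^\dagger\approx.467$, so (G) holds at $b=1/2$. Doctors who would each find the best treatment alone can all settle on the second best. If the third treatment is withdrawn, or if its cure rate rises to $.2$, every finite connected network succeeds.

The same mechanisms make gradient learners vulnerable to outsiders.

**Corollary 1.** If $K\ge3$ and action 2 pays more than $b$ with positive probability, no gradient method with baseline $b$ is UC.

When no action has a mean below the baseline, we can say exactly how the group divides the labor of experimentation. This case includes nonnegative payoffs with $b=0$.

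**Theorem 6.** Suppose that $b\le\mu_K$. In a finite connected network of gradient learners with baseline $b$, let $T_g(a,t)$ count the plays of $a\neq1$ by $g$ before stage $t$. Then almost surely

$$\frac{T_g(a,t)}{\log t}\to\frac{\beta_g(a)}K,$$

where $\beta(a)$ is the unique solution of

$$(\mu_1-b)\,d_g\,\beta_g(a)-(\mu_a-b)\sum_{h\in N(g)}\beta_h(a)=\frac1{\eta_g}\qquad(g\in G).\tag{2}$$

If $B$ is the matrix that averages over neighborhoods and $w_g=1/(\eta_gd_g)$, then

$$\beta(a)=\frac1{\mu_1-b}\sum_{k\ge0}\Bigl(\frac{\mu_a-b}{\mu_1-b}\Bigr)^kB^kw .$$

This is a weighted centrality of the kind introduced by Katz (1953) and Bonacich (1987). The closer $a$ is to optimal, the more a learner's use of it depends on distant parts of the network.

Finally, individual and group performance also come apart in the opposite direction.

**Theorem 7.** No comparative method is IC. Every finite connected network of two or more comparative learners succeeds, whatever their learning rates and initial weights.

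## 4 Discussion

The divergence between individual and group reliability does not depend on specially tuned methods. It occurs for a standard rule, at every learning rate. The responsible parameter is the baseline, which does not even enter an isolated learner's expected update. Nor is the trouble simply too much or too little communication, since identical learners are safe at both extremes.

Theorem 7 supplies a remedy that requires no knowledge of the means. It complements the argument of Yao et al. (2025) that group-relative updates are suited to data generated by other policies.

Several questions remain. Our criterion says when some network fails, but not which ones do, and for identical learners we show only that failure has positive probability. The logarithmic bounds hold almost surely. They do not bound expected regret, which is more delicate even for one learner (Baudry et al., 2025). We have not treated tied means, infinite networks, constant baselines that differ across learners, or baselines given by running averages.

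## References

- Amico, J., et al. (2025) "Sharing is Caring: Efficient LM Post-Training with Collective RL Experience Sharing." arXiv:2509.08721.
- Arnal, C., Narozniak, G., Cabannes, V., Tang, Y., Kempe, J., and Munos, R. (2025) "Asymmetric REINFORCE for Off-Policy Reinforcement Learning: Balancing Positive and Negative Rewards." arXiv:2506.20520.
- Bala, V. and Goyal, S. (1998) "Learning from Neighbours." *Review of Economic Studies* 65: 595–621.
- Baudry, D., Johnson, E., Vary, S., Pike-Burke, C., and Rebeschini, P. (2025) "Does Stochastic Gradient Really Succeed for Bandits?" *NeurIPS*.
- Bonacich, P. (1987) "Power and Centrality: A Family of Measures." *American Journal of Sociology* 92: 1170–1182.
- Dai, J. G. (1995) "On Positive Harris Recurrence of Multiclass Queueing Networks: A Unified Approach via Fluid Limit Models." *Annals of Applied Probability* 5: 49–77.
- Durrett, R. (2019) *Probability: Theory and Examples*, 5th ed. Cambridge University Press.
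- Katz, L. (1953) "A New Status Index Derived from Sociometric Analysis." *Psychometrika* 18: 39–43.
- Kolla, R. K., Jagannathan, K., and Gopalan, A. (2016) "Collaborative Learning of Stochastic Bandits over a Social Network." arXiv:1602.08886.
- Kool, W., van Hoof, H., and Welling, M. (2019) "Buy 4 REINFORCE Samples, Get a Baseline for Free!" *ICLR Workshop*.
- Lattimore, T. (2026) "A Diffusion Analysis of Policy Gradient for Stochastic Bandits." arXiv:2603.10219.
- Mayo-Wilson, C., Zollman, K., and Danks, D. (2010) "Wisdom of the Crowds vs. Groupthink: Learning in Groups and in Isolation." Technical Report CMU-PHIL-188.
- Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., and Schuurmans, D. (2024) "Small Steps No More: Global Convergence of Stochastic Gradient Bandits for Arbitrary Learning Rates." *NeurIPS*. arXiv:2502.07141.
- Shao, Z., et al. (2024) "DeepSeekMath: Pushing the Limits of Mathematical Reasoning in Open Language Models." arXiv:2402.03300.
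- Sutton, R. and Barto, A. (2018) *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.
- Williams, D. (1991) *Probability with Martingales*. Cambridge University Press.
- Williams, R. J. (1992) "Simple Statistical Gradient-Following Algorithms for Connectionist Reinforcement Learning." *Machine Learning* 8: 229–256.
- Yao, C., et al. (2025) "Group-Relative REINFORCE Is Secretly an Off-Policy Algorithm." arXiv:2509.24203.

## 5 Formal Definitions

The positive results are proved by rescaling the weights by the group's accumulated dissent and studying the deterministic limits. Such "fluid limits" come from queueing theory (Dai, 1995). The comparison of accumulated drift with accumulated noise follows Mei et al. (2024). The constant sum of the weights is also a standard tool in the one-learner case (e.g. Lattimore, 2026).

### 5.1 Notational Conventions

Call $r_h=o_h-b$ the *net payoff*, and put

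$$u_a=\mu_a-b,\qquad V_h=\sum_au_a\pi_h(a),\qquad \sigma=\sum_au_a+(u_1-u_2)=K(\mu^\dagger-b).$$

The hypothesis of Theorem 3 then says:

$$u_{K-1}\ge0,\quad\text{and}\quad u_2>0\ \text{ implies }\ \sigma\ge0.\tag{3}$$

We write $E_t$ for expectation given the history before stage $t$, and $\Delta X=X(t+1)-X(t)$. The letters $C$ and $\kappa$ denote positive constants that do not depend on time. They may change from line to line, and in pathwise arguments they may depend on the sample path.

**Lemma 1.** Let $X$ and $p\ge0$ be adapted, with $E_t(\Delta X)^2\le Cp(t)$, and let $P(t)=\sum_{s<t}p(s)$. Almost surely, $X(t)-\sum_{s<t}E_s\Delta X$ converges if $P(\infty)<\infty$ and is $o(P(t))$ otherwise.

This is the strong law for square-integrable martingales (Williams, 1991, §§12.13–12.14). In particular, a count of events is asymptotic to the sum of their conditional probabilities whenever that sum diverges.

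**Lemma 2.** Let $P(t)$ increase to infinity, and let $\gamma>0$. If $\Delta P\le Ce^{-\gamma P}$, then $P(t)=O(\log t)$. If $\Delta P=e^{-(\gamma+o(1))P}$, then $P(t)\sim(\log t)/\gamma$.

**Proof:** In the first case $e^{\gamma P}$ has bounded increments. In the second, the increments of $e^{\gamma'P}$ tend to zero for $0<\gamma'<\gamma$ and to infinity for $\gamma'>\gamma$. ∎

### 5.2 Dissent and Consensus

Define the *dissent* and the *clock* by

$$D(t)=\min_c\sum_g\bigl(1-\pi_g(c,t)\bigr),\qquad \tau(t)=\sum_{s<t}D(s).$$

**Lemma 3.** Let $\varepsilon=\sum_g\sum_{h\in N(g)}(1-\langle\pi_g,\pi_h\rangle)$, where the terms $h=g$ may be omitted if $|G|\ge2$. Then $D\le3|G|\varepsilon$.

**Proof:** Since $D\le|G|$, we may assume $\varepsilon<1/3$. Let $c_g$ maximize $\pi_g$. As $\langle\pi_g,\pi_h\rangle\le\pi_g(c_g)$, we have $1-\pi_g(c_g)\le\varepsilon$. Neighbors with $c_g\ne c_h$ would satisfy $1-\varepsilon\le\langle\pi_g,\pi_h\rangle\le2\varepsilon$, which is impossible. By connectedness all $c_g$ agree, so $D\le|G|\varepsilon$. ∎

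Let $x=(x_g)$ be a family of vectors in $\mathbb R^K$, each summing to zero. Define

$$\lambda(x)=\max_c\min_g\min_{a\ne c}\bigl(\max x_g-x_g(a)\bigr),\qquad \psi(x)=\min_g\min_{a\ne1}\bigl(x_g(1)-x_g(a)\bigr).$$

Both functions are Lipschitz and positively homogeneous. The softmax formula gives

$$\log\pi_g(a)=\theta_g(a)-\max\theta_g+O(1),\qquad \log D=-\lambda(\theta)+O(1).\tag{4}$$

Let $\operatorname{gap}(x_g)$ be the difference between the two largest coordinates of $x_g$, counted with multiplicity. Then $0\le\lambda(x)\le\operatorname{gap}(x_g)$ for every $g$. If $\lambda(x)>0$, one action $c$ is strictly largest for every learner, and we call it the *consensus*. We have $\psi>0$ exactly when the consensus is 1, and in that case $\psi=\lambda$.

Call the pair $(g,a)$ *dormant* if $\max x_g-x_g(a)>\lambda(x)$. Every coordinate strictly below the second largest is dormant. Write $v_c=Ke_c-(1,\dots,1)$.

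**Lemma 4.** If $x_g(a)=-z$ is a smallest coordinate of $x_g$ and $(g,a)$ is not dormant, then $x_g=zv_c$ for some $c$, and $\lambda(x)=Kz$.

**Proof:** The second largest coordinate must equal $-z$, so $x_g=zv_c$. Then $Kz=\max x_g-x_g(a)\le\lambda(x)\le\operatorname{gap}(x_g)=Kz$. ∎

### 5.3 Construction of Limit Paths

Write $E_t\Delta\theta_g=\eta_gf_g$. Both types of method have bounded increments and satisfy $E_t\|\Delta\theta_g\|\le CD$. To see this, let $c$ attain the minimum in $D$. For gradient methods, $E_t\|e_{a_h}-\pi_g\|_1\le2(1-\pi_h(c))+2(1-\pi_g(c))$. For comparative methods, the update vanishes when everyone plays $c$. Hence $\|f_g\|\le CD$ and $E_t\|\Delta\theta_g\|^2\le CD$.

If $\tau(\infty)$ were finite, Lemma 1 would make all weights converge. Then $D$ would have a positive limit, a contradiction. So almost surely

$$\tau(t)\to\infty,\qquad\theta_g(t)=\eta_g\sum_{s<t}f_g(s)+o(\tau(t)).\tag{5}$$

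Fix such a sample path and a sequence $t_j\to\infty$. For $s\in[0,1]$, let $t_j(s)$ be the stage $t$ with $\tau(t)\le s\tau(t_j)<\tau(t+1)$. By (5), uniformly in $s$,

$$\frac{\theta_g(t_j(s))}{\tau(t_j)}=\eta_g\int_0^s\frac{f_g}{D}\bigl(t_j(s')\bigr)\,ds'+o(1).$$

The integrands are bounded. By the Arzelà–Ascoli theorem and weak-* compactness in $L^\infty$, there is a subsequence along which:

- the left side converges uniformly to a Lipschitz function $x_g(s)$ with $x_g(0)=0$;
- $\eta_gf_g/D$, evaluated at $t_j(s)$, converges weak-* to $x_g'$;
- $\min\{1,\pi_g(a)/D\}$, evaluated at $t_j(s)$, converges weak-* to a function $q_g(a)\ge0$.

We call $(x,q)$ a *limit path*, and write $Q_g(a)=\sum_{h\in N(g)}q_h(a)$. Note that $x(1)=\lim\theta(t_j)/\tau(t_j)$.

Statements about $q$ and about derivatives are meant for almost every $s$. We use two facts about Lipschitz functions repeatedly. First, two such functions have equal derivatives almost everywhere on the set where they agree. Second, if $F(0)\le0$ and $F'\le0$ almost everywhere on $\{F>0\}$, then $F\le0$.

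## 6 Basic Lemmas

**Lemma 5.** If almost surely every limit path has $\psi>0$ at $s=1$, then the network succeeds.

**Proof:** Every sequence of stages tending to infinity has a subsequence that yields a limit path. Hence $\liminf\psi(\theta(t))/\tau(t)>0$, and $\pi_g(1,t)\to1$ for all $g$. Eventually $D=\sum_g(1-\pi_g(1))\le Ce^{-\kappa\tau}$, so $\tau(t)=O(\log t)$ by Lemma 2. The number of suboptimal plays is asymptotic to $\tau(t)$ by Lemma 1. ∎

**Lemma 6.** Almost surely, every limit path satisfies (a). For gradient learners it also satisfies (b)–(e).

**(a)** If $(g,a)$ is dormant, then $q_g(a)=0$.

**(b)** If $u_a\ge0$, then $x_g(a)'\ge-Cq_g(a)$. For identical learners in a complete network, this holds for every $a$.

**(c)** Where the consensus is $c$, we have $\sum_g\sum_{a\ne c}q_g(a)=1$ and

$$x_g(a)'=\eta_g\bigl(u_aQ_g(a)-u_cd_gq_g(a)\bigr)\qquad(a\ne c).$$

**(d)** The function $S=\sum_gx_g(1)/\eta_g$ is nondecreasing, and $\|x(s)\|\ge\kappa s$.

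**(e)** If $u_K<0\le u_{K-1}$, then $\kappa q_g(K)\le-x_g(K)'\le CQ_g(K)$.

**Proof:** (a) By (4) and uniform convergence, $\pi_g(a)/D\to0$ uniformly near any $s$ at which the pair is dormant.

For the remaining parts we use the drift of (1):

$$f_g(a)=\sum_{h\in N(g)}\bigl(u_a\pi_h(a)-\pi_g(a)V_h\bigr).\tag{6}$$

(b) If $u_a\ge0$, then $f_g(a)\ge-C\pi_g(a)$. Identical learners in a complete network always have equal weights, so for them this bound holds for every $a$. Also $f_g(a)\ge-CD$. Divide by $D$ and pass to the limit.

(c) Near such an $s$, the dissent tends to zero uniformly and is attained at $c$. Thus $V_h=u_c+o(1)$, and the ratios $\pi_g(a)/D$ with $a\ne c$ sum to one. Divide (6) by $D$ and pass to the limit.

(d) Let $W(a,a')=\sum_g\sum_{h\in N(g)}\pi_g(a)\pi_h(a')$. Since the graph is undirected, $W$ is symmetric and

$$\sum_gf_g(a)=\sum_{a'}W(a,a')(u_a-u_{a'}).$$

This is nonnegative for $a=1$, so $S$ is nondecreasing. Moreover, by distinctness of the means and Lemma 3,

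$$\sum_au_a\sum_gf_g(a)=\tfrac12\sum_{a,a'}W(a,a')(u_a-u_{a'})^2\ge\kappa D .$$

Hence $\sum_{g,a}u_ax_g(a)/\eta_g\ge\kappa s$, which gives the bound on the norm.

(e) Let $p=\sum_{h\in N(g)}\pi_h(K)$. Since $V_h\ge u_K\pi_h(K)$,

$$-Cp\le f_g(K)\le u_K(1-\pi_g(K))\,p\le0,\qquad E_t(\Delta\theta_g(K))^2\le Cp.\tag{7}$$

We first show that $\theta_g(K)$ is almost surely bounded above. Its martingale part has bounded increments, so it either converges or has lower limit $-\infty$ (Durrett, 2019, §4.3). In the first case the claim follows from $f_g(K)\le0$. In the second, $\theta_g(K)$ falls below $-\ell$ for every $\ell$.

While $\theta_g(K)\le0$ we have $\pi_g(K)\le1/2$. By (7), for a small fixed $\epsilon>0$,

$$E_te^{\epsilon\Delta\theta_g(K)}\le1-\kappa\epsilon p+C\epsilon^2p\le1 .$$

By optional stopping, the probability of ever exceeding zero after first falling below $-\ell$ is at most $e^{-\epsilon\ell}$. Letting $\ell\to\infty$ proves the claim.

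Since the weights sum to zero, $1-\pi_g(K)$ is therefore bounded away from zero along the sample path. Now (7) gives $\kappa\pi_g(K)\le-f_g(K)\le C\min\{p,D\}$. Divide by $D$ and pass to the limit. ∎

## 7 Appendix - Proofs of Major Propositions

References to (a)–(e) are to Lemma 6.

**Proposition 1.** Consider gradient learners. Suppose that $u_K\ge0$, or that the learners are identical and the network is complete. Then each limit path satisfies $x_g(s)=z(s)v_1$ for all $g$, where $z(s)>0$ for $s>0$.

**Proof:** Let $z(s)$ be the largest value of $-x_g(a)$ over all $g$, all $a$, and all times up to $s$. It is Lipschitz and nondecreasing. All coordinates lie in $[-z,(K-1)z]$, so $z(s)\ge\kappa s$ by (d).

Where $z'>0$, some pair has $x_g(a)=-z$, and hence $x_g(a)'<0$. By (b) and (a), this pair is not dormant. Lemma 4 gives $\lambda=Kz$, so there is a consensus $c$ and every learner has gap at least $Kz$. The bounds on the coordinates then force $x_h=zv_c$ for every $h$. Since $S\ge0$, we must have $c=1$.

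Put $H=(K-1)\sum_g1/\eta_g$. Where $z'>0$ we have shown $S=Hz$, so $S'=Hz'$. Where $z'=0$ we have $S'\ge0$. Thus $S\ge Hz$ everywhere. As $x_g(1)\le(K-1)z$ for each $g$, equality holds for each $g$, and so $x_g=zv_1$. ∎

When $u_K<0$, a neighbor's failures can lower the weight of an action that the learner is not playing. The preceding argument then breaks down, and $\sigma$ enters.

**Proposition 2.** Consider gradient learners. Suppose that $u_K<0$ and (3) holds. Then each limit path has $\psi>0$ for all $s>0$.

**Proof:** Put $z_g=-x_g(K)$ and $z=\min_gz_g$. By (e), these functions are nonnegative and nondecreasing. Call a time $s>0$ *active* if $q_g(K)>0$ for some $g$. At inactive times all $z_g'$ vanish, and so does $z'$.

*Step 1: $x_g(K)$ is a smallest coordinate of $x_g$.* Suppose $x_g(a)<x_g(K)\le0$. The largest coordinate is then positive and belongs to a third action, so $(g,a)$ is dormant. By (a), (b), and (e), $x_g(a)'\ge0\ge x_g(K)'$. Hence $x_g(K)-x_g(a)$ can never become positive. It follows that $\operatorname{gap}(x_g)\le Kz_g$ for each $g$, so

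$$\lambda\le Kz.\tag{8}$$

*Step 2: $z(s)>0$ for $s>0$. At active times $z'>0$, $\lambda=Kz$, and there is a consensus $c\ne K$.* If $q_g(K)>0$, then (a) and Lemma 4 give $x_g=z_gv_c$ and $\lambda=Kz_g$. By (8), $z_g=z$. Thus $z'=z_g'\ge\kappa q_g(K)>0$.

This applies to every $g$ with $q_g(K)>0$, so the upper bound in (e) gives $z_h'\le Cz'$ for all $h$. Therefore $z_h\le Cz$, and $\|x\|\le Cz$ by Step 1. Now (d) gives $z(s)\ge\kappa s$. At active times, then, $\lambda=Kz>0$. The consensus is not $K$, because $x_g(K)\le0$.

*Step 3: At an active time with consensus $c$,*

$$q_h(a)\ge q_h(K)\quad\text{for all }h\text{ and all }a\ne c,\tag{9}$$

*and if $c\ne1$ then $\sigma\ge0$.* Let $q_h(K)>0$ and $a\notin\{c,K\}$. Since $x_h=zv_c$, we have $x_h(a)=x_h(K)$. Equating derivatives in (c) gives

$$u_cd_h\bigl(q_h(a)-q_h(K)\bigr)=u_aQ_h(a)-u_KQ_h(K)>0 .$$

As $u_c\ge0$, both $u_c$ and $q_h(a)-q_h(K)$ are positive. This proves (9). If $c\ne1$ we may take $a=1$, so $u_2\ge u_c>0$, and (3) gives $\sigma\ge0$.

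By (a), (c), and (9), every dormant pair at an active time satisfies

$$x_k(a)'\ge\eta_ku_aQ_k(K).\tag{10}$$

For $a<K$ this uses $u_a\ge0$, and for $a=K$ it is an equality.

*Step 4: For every learner $k$ and at all times,*

$$\Phi_k:=\sum_a\bigl(x_k(a)-x_k(1)\bigr)^+\le Kz.\tag{11}$$

Since $z$ is nondecreasing, it suffices to show that $\Phi_k'\le0$ where $\Phi_k>Kz$. At such a time $(k,1)$ is dormant. Otherwise at most one coordinate would exceed $x_k(1)$, and we would have $\Phi_k=\max x_k-x_k(1)\le\lambda\le Kz$.

Let $I=\{a:x_k(a)>x_k(1)\}$, which is nonempty. Every pair $(k,a)$ with $a\notin I$ is dormant. Because the coordinates sum to zero,

$$\Phi_k'=-\sum_{a\notin I}x_k(a)'-|I|\,x_k(1)' .$$

At inactive times, each derivative on the right is nonnegative by (a), (b), and (e). At active times the consensus is not 1, so $\sigma\ge0$, and (10) gives

$$\Phi_k'\le-\eta_kQ_k(K)\Bigl(\sum_au_a+\sum_{a\in I}(u_1-u_a)\Bigr)\le-\eta_kQ_k(K)\,\sigma\le0 .$$

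*Step 5: At active times the consensus is 1.* Suppose it is $c\ne1$. For every $k$ we have $Kz=\lambda\le x_k(c)-x_k(1)\le\Phi_k\le Kz$. So equality holds throughout, and

$$x_k(c)'-x_k(1)'=Kz'>0\quad\text{for every }k.\tag{12}$$

Choose $k$ to minimize $q_k(1)-q_k(K)$. The minimum $\delta$ is nonnegative by (9), and $Q_k(1)\ge Q_k(K)+d_k\delta$. Using (c) and $u_1>u_c\ge0$,

$$x_k(1)'/\eta_k\ge u_1Q_k(K)-u_cd_kq_k(K).\tag{13}$$

If $q_k(K)>0$, the right side strictly exceeds $x_k(K)'/\eta_k$. That is impossible, because in this case $x_k(1)=x_k(K)$. Hence $q_k(K)=0$, and $x_k(1)'\ge\eta_ku_1Q_k(K)$.

For this $k$, inequality (10) now holds for every $a\ne c$. Indeed, if $(k,a)$ is not dormant, then $x_k(a)=x_k(c)-\lambda=x_k(1)$, and so $x_k(a)'=x_k(1)'\ge\eta_ku_aQ_k(K)$. Summing,

$$x_k(c)'-x_k(1)'\le-\eta_kQ_k(K)\Bigl(\sum_au_a+u_1-u_c\Bigr)\le-\eta_kQ_k(K)\,\sigma\le0 .$$

This contradicts (12).

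*Step 6: Consensus on 1 persists.* We show that $\psi'\ge0$ where $\psi>0$. At active times $\psi=Kz$, so $\psi'=Kz'>0$.

At an inactive time, choose $k$ to maximize $m_k=\sum_{a\ne1}q_k(a)$. The maximum is positive by (c). Only actions with $0\le u_a\le u_2$ contribute, so

$$x_k(1)'=\eta_k\Bigl(u_1d_km_k-\sum_{a\ne1}u_aQ_k(a)\Bigr)\ge\eta_k(u_1-u_2)d_km_k>0 .$$

Some $a\ne1$ therefore has $x_k(a)'<0$. It is not $K$, since $x_k(K)'=0$. By (b) and (a), the pair $(k,a)$ is not dormant. Thus $\psi=x_k(1)-x_k(a)$, and $\psi'>0$.

Since $z(s)>0$ for all $s>0$, the active times have positive measure in every interval $(0,s)$. By Step 5, $\psi$ is positive at almost all of them. By Step 6, it stays positive thereafter. ∎

**Proposition 3.** For comparative learners with $|G|\ge2$, each limit path has $\psi>0$ for all $s>0$.

**Proof:** For $a\ne a'$, let $J_g(a,a')=\sum\pi_h(a)\pi_k(a')$, summed over ordered pairs of distinct $h,k\in N(g)$. This is symmetric in $a$ and $a'$, and is at most $CD$. Passing to a further subsequence, let $\bar J_g(a,a')$ be the weak-* limit of $J_g(a,a')/D$. Put $\bar J_g(a)=\sum_{a'\ne a}\bar J_g(a,a')$.

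The update of $\theta_g(a)$ is $(\eta_g/d_g)\sum_{h,k\in N(g)}(o_h-o_k)\mathbf 1\{a_h=a\}$. Hence

$$x_g(a)'=\frac{\eta_g}{d_g}\sum_{a'\ne a}\bar J_g(a,a')(\mu_a-\mu_{a'}).\tag{14}$$

In particular, $x_g(1)$ is nondecreasing and nonnegative. We also have:

1. $\sum_{g,a}\bar J_g(a)\ge\kappa$, by Lemma 3.
2. $\bar J_g(a)\le CQ_g(a)$, by the definition of $J_g$.
3. If $(g,a)$ is dormant and $h\ne g$ is a neighbor of $g$, then $q_h(a)\le2\bar J_h(a)$. This is because $\pi_g(a)\to0$ locally, so eventually $\pi_h(a)\le2\pi_h(a)(1-\pi_g(a))$.

Let $O=\{s:\psi>0\}$. On $O$, we have $\bar J_g(a,a')=0$ when neither action is 1, since then $J_g(a,a')\le CD^2$ and $D\to0$. We show by downward induction on $a=K,\dots,2$ that $\bar J_g(a)=0$ off $O$ for every $g$.

Assume this for all larger $a$. Then (14) gives $x_g(a)'\le-\kappa\bar J_g(a)$, both on and off $O$. So $x_g(a)\le0$, and $\bar J_g(a)=0$ wherever $x_g(a)=0$.

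Off $O$, every pair with $x_h(a)<0$ is dormant. This is clear if $\lambda=0$. If the consensus is $c\ne1$, it follows from $x_h(c)>x_h(1)\ge0>x_h(a)$. Now suppose $x_g(a)<0$ off $O$. For $h\in N(g)$, we get $q_h(a)=0$ from (a) if $x_h(a)<0$, and from item 3 if $x_h(a)=0$. Item 2 gives $\bar J_g(a)=0$, completing the induction.

By symmetry, all the $\bar J_g$ vanish off $O$. By item 1, $O$ has full measure. Finally, $\psi$ is nondecreasing, since $x_g(1)'\ge0\ge x_g(a)'$ for $a\ne1$. ∎

**Proposition 4.** Suppose that a gradient learner with rate $\eta$ has $d-1$ neighbors besides herself, that they always play action 2, and that $(d-1)u_2>u_1-u_K$. Put $\gamma_a=du_2-u_a>0$. Almost surely $\pi(2,t)\to1$ and, for each $a\ne2$,

$$P_a(t):=\sum_{s<t}\pi(a,s)\sim\frac{\log t}{K\eta\gamma_a}.$$

**Proof:** For $a\ne2$,

$$E_t\Delta\theta(a)=\eta\pi(a)\bigl(u_a-V-(d-1)u_2\bigr)\in[-C\pi(a),-\kappa\pi(a)],$$

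and $E_t(\Delta\theta(a))^2\le C\pi(a)$. By Lemma 1, $\theta(a)$ converges if $P_a(\infty)<\infty$ and tends to $-\infty$ otherwise.

These weights cannot all converge, for then every probability would have a positive limit. If one converged and another tended to $-\infty$, the first action would eventually be the more probable, so its sum would diverge as well. Hence all $P_a$ diverge, $\pi(2)\to1$, and $V\to u_2$. Writing $L_a=\eta\gamma_aP_a$, Lemma 1 gives $\theta(a)=-(1+o(1))L_a$.

Fix $\epsilon>0$ and $a,a'\ne2$. At late stages with $L_a>(1+\epsilon)L_{a'}$, we have $\theta(a)-\theta(a')\le-\epsilon L_{a'}/2$, so $\Delta L_a<\Delta L_{a'}$. As increments are bounded, $L_a-(1+\epsilon)L_{a'}$ is bounded above. Thus $L_a\sim L_{a'}$.

Since the weights sum to zero, $\theta(2)=(K-1+o(1))L_a$. Therefore $\Delta L_a=e^{-(K+o(1))L_a}$, and Lemma 2 finishes the proof. ∎

## 8 Appendix - Proofs of Theorems

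The negative results use the following device. Prescribe actions for some set of learners, while continuing to update their weights by (1), and call the result the *forced process*. Let $\Lambda$ be the product, over these learners and all stages, of the probabilities that their weights assign to the prescribed actions. The true law, restricted to the event that the prescription is followed forever, has density $\Lambda$ with respect to the forced law. This is immediate for finite horizons and follows in general by taking decreasing limits.

**Proof of Theorem 1:** Combine Proposition 1 with Lemma 5. ∎

**Proof of Theorem 2:** If neither condition holds, Theorem 3 and bounded convergence show that the method is GIC. Under (P) or (G), Theorem 4 or Theorem 5 provides a network in which some learner does not converge. ∎

**Proof of Theorem 3:** Apply Proposition 1 if $u_K\ge0$, and Proposition 2 otherwise. Then apply Lemma 5. ∎

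**Proof of Theorem 4:** Let the two sides have $M$ learners each. Force one side to play $K$ at stage 0 and $K-1$ afterwards. Force the other to play $K-1$ at stage 0 and $K$ afterwards.

For a small $\rho>0$, consider the event that all net payoffs at stage 0 are at least $\rho$, and that for every $t\ge1$ each learner's net payoffs at stages $1,\dots,t$ sum to at most $u_{K-1}t/2$. This event has positive probability, because a random walk with negative drift has positive probability of never rising above its starting point. We work on this event. The constants below do not depend on $M$.

Consider a learner who plays $c$ from stage 1 on, while the other side plays $c'$. Let $y(t)=\min_{a\ne c}(\theta(c,t)-\theta(a,t))$. At stage 0 she sees $M$ successful trials of $c$, so

$$y(1)\ge\eta M\rho\,(1-\pi(c,0))-C_1=\kappa_1M-C_1 .$$

At each later stage, let $R$ be the other side's total net payoff and $r$ her own. Her update is

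$$-\eta R\,(e_c-e_{c'})+\eta(R+r)(e_c-\pi).$$

Over stages $1,\dots,t$, the first terms add at least $\kappa_2Mt$ to each difference $\theta(c)-\theta(a)$. The second term changes such a difference by at most $CMe^{-y}$. By induction,

$$y(t+1)\ge\kappa_1M+\kappa_2Mt-C_1-1\qquad(t\ge0),$$

provided that $\sum_{t\ge0}CM\exp(C_1+1-\kappa_1M-\kappa_2Mt)\le1$. This holds for large $M$. Then $\sum_t(1-\pi(c,t))<\infty$ for every learner, so $\Lambda>0$ on our event. ∎

**Proof of Theorem 5:** Condition (G) says that $u_2>0$ and $\sigma<0$. With $\gamma_a=du_2-u_a$, define

$$\rho_a=-\frac{u_a}{\gamma_a}-\sum_{a'\ne2}\frac{u_{a'}}{\gamma_{a'}}\qquad(a\ne2).$$

As $d\to\infty$, we have $du_2\rho_a\to-u_a-\sum_{a'\ne2}u_{a'}\ge-\sigma>0$. Choose $d$ so that all $\rho_a>0$ and $(d-1)u_2>u_1-u_K$. Then choose $M$ so that $M\rho_a/K>2$ for all $a\ne2$. Take the complete bipartite network with $M$ experimenters and an audience of $d-1$. Force the audience to play 2.

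Proposition 4 applies to each experimenter. Almost surely she converges to action 2, and by Lemma 1 she plays every action infinitely often. Again by Lemma 1, her total net payoff from $a\ne2$ before stage $t$ is

$$\Bigl(\frac{u_a}{K\eta\gamma_a}+o(1)\Bigr)\log t.\tag{15}$$

Let $h$ be in the audience, and let $R$ be the total net payoff in $N(h)$ at a given stage. Then

$$\Delta\theta_h=\eta\sum_{\text{experimenters }g}r_g\,(e_{a_g}-e_2)+\eta R\,(e_2-\pi_h).\tag{16}$$

Consider $y_a=\theta_h(2)-\theta_h(a)$ for $a\ne2$. By (15), the first terms of (16) contribute a total of

$$F_a(t)=\bigl(M\rho_a/K+o(1)\bigr)\log t .$$

The second term contributes $\eta R\xi$, where $\xi=1-\pi_h(2)+\pi_h(a)\in[0,2]$. Now $E_tR\to(M+1)u_2>0$ and $E_t(R\xi)^2\le C\xi$. By Lemma 1, the partial sums of $\eta R\xi$ are bounded below.

Hence $y_a(t)\ge2\log t$ for all large $t$, and $\sum_t(1-\pi_h(2,t))<\infty$. So $\Lambda>0$ almost surely in the forced process. The audience therefore plays 2 forever with positive probability in the true process, and statements 1 and 2 hold almost surely on that event.

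Finally, let the audience start with $y_a(0)\ge\ell$ for all $a\ne2$. In the forced process, no action or payoff depends on $\ell$. So there is an almost surely finite $Z$, not depending on $\ell$, with $F_a(t)\ge2\log(t+1)-Z$ for all $t$ and all $a\ne2$. Also $|\eta R\xi|\le C\exp(-\min_ay_a)$. Once $\ell-Z$ is large enough, induction gives

$$y_a(t)\ge\ell-Z-1+2\log(t+1)\qquad(t\ge0).$$

Thus $\Lambda\to1$ almost surely as $\ell\to\infty$, and bounded convergence proves the last claim. ∎

**Proof of Corollary 1:** If $u_2>0$, apply Proposition 4 with $d$ large. If $u_2\le0$, then $u_K<0$. Give the learner $M$ neighbors who play 2 at stage 0 and $K$ afterwards, and force her to play 2. With positive probability their net payoffs are at least $\rho$ at stage 0, and each neighbor's later partial sums stay below $u_Kt/2$. The estimate in the proof of Theorem 4, with $c=2$ and $c'=K$, then shows that for large $M$ she plays 2 forever with positive probability. ∎

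**Proof of Theorem 6:** Since $0\le u_a<u_1$, system (2) has a unique solution, given by the series following the theorem. It is positive.

By Proposition 1, every limit path has $x_g=zv_1$, with consensus 1 for $s>0$. Lemma 6(c) gives

$$u_1d_gq_g(a)-u_aQ_g(a)=z'/\eta_g\qquad(a\ne1),$$

so $q_g(a)=z'\beta_g(a)$. These values sum to one, so $z'=1/\Gamma$, where $\Gamma=\sum_g\sum_{a\ne1}\beta_g(a)$. As this holds for every limit path,

$$\frac{\lambda(\theta(t))}{\tau(t)}\to\frac K\Gamma,\qquad \frac1{\tau(t)}\sum_{s<t}\pi_g(a,s)\to\frac{\beta_g(a)}\Gamma .$$

By (4) and Lemma 2, the first limit gives $\tau(t)\sim(\Gamma/K)\log t$. The second limit and Lemma 1 then give $T_g(a,t)\sim(\beta_g(a)/K)\log t$. ∎

**Proof of Theorem 7:** A lone comparative learner's payoff equals her baseline, so her weights never change and she does not converge. For groups, combine Proposition 3 with Lemma 5. ∎
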